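# Near-Minimax Balancing Weights for General Treatments under Symmetric Convex Outcome Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary treatment, signed balancing weights estimate the average effect with nearly minimax Gaussian risk, in finite samples and under any symmetric convex outcome model. We ask what becomes of this guarantee for the dose-response curve of a general treatment. The usual extension computes one weight vector and then runs a weighted regression. We show that it can lose the guarantee: in a sequence of bounded additive models with strict overlap, all outcome-free nonnegative clipped weights have worst-case risk at least of order $1/\log n$, although $\log n/n$ is attainable. We then restore the guarantee with an *ensemble* of signed outcome-free weight vectors, selected by a new discrepancy. Suppose we are given the design, the target population, the noise level, any symmetric convex outcome model and a $k$-dimensional linear hypothesis space. Then the mean squared error of the ensemble is within a factor $C\log(2\min(k,n))$ of the Gaussian minimax risk over all estimators, with no overlap or smoothness condition. The proof determines this minimax risk by an entropy version of the modulus of continuity, up to a logarithm that cannot be removed from that comparison. The result is statistical: we give no efficient algorithm for finding the ensemble.

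## 1 PRELIMINARIES

Weighting splits an observational study into two stages. The covariates are used first, to build weights, and the outcomes are looked at only afterward. For the average effect of a binary treatment, this separation costs almost nothing. Fix the treatments and covariates, and let the noise be Gaussian and the response function lie in a known symmetric convex set. Then some vector of signed weights has worst-case mean squared error at most $1.25$ times that of the best estimator [8, 14]. This fact is a main justification for optimizing balance directly [2, 17, 26].

For continuous or multivariate treatments, most proposals seek one weight vector that makes treatment and covariates nearly independent, and then regress the outcome on the treatment [1, 12, 13, 19]. Martinet [22] formulated this scheme as Covariate Balance via Discrepancy Minimization (CBDM), bounded its risk by an integral probability metric (IPM), and left the use of other discrepancies open. Recent theory for continuous treatments includes limit distributions for balancing estimators [25], and rates for regression-based estimators in Hölder and kernel models [4, 20]. These results do not say whether balancing remains nearly optimal for every design and every symmetric convex model.

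**Contributions.** We show that it does, provided the weights may depend on the feature of the curve being estimated.

- We introduce a discrepancy for finite ensembles of signed weight vectors. It is not an IPM. Minimizing it gives an estimator whose excess risk over a $k$-dimensional linear space is within $C\log(2\min(k,n))$ of the Gaussian minimax risk (Theorem 2). This holds for every fixed design and every symmetric convex model, when the model, target and noise level are known. For bounded models it extends to the entire curve (Corollary 1).
- Under the same conditions, we determine the minimax risk by one geometric quantity, up to the same factor. The order of this factor is sharp (Proposition 2).
- One outcome-free weight vector followed by least squares has no such guarantee. In additive models with strict overlap, it loses a factor of order at least $n/\log^2 n$ when the weights are nonnegative and clipped. With arbitrary real weights it can still lose $n^{1/3}/\log n$ (Theorem 3).

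Estimating the curve is a linear inverse problem, and three cases of that problem are well understood. A scalar target is governed by the modulus of continuity [8]. A directly observed target is governed by local entropy [3, 21], for every bounded convex set [23]. For indirectly observed vector targets, Juditsky and Nemirovski [15, 16] prove near-optimality of linear and polyhedral estimators over sets described by quadratic constraints, with factors that grow with the size of the description. We know of no earlier characterization up to logarithms for indirectly observed vector targets over arbitrary symmetric convex sets.

Our construction borrows several ideas. Weights that depend on the hypothesis appear in [5, 18]. Fitting to many linear statistics at once is the principle of the polyhedral estimator [16]. Our criterion is an instance of the method of mixtures [24]. The main proof is a form of chaining [11], in which the partitions are built from the finest to the coarsest by repeated averaging.

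**Setting.** We observe $(T_i,X_i,Y_i)_{i=1}^n$, with treatments and covariates in arbitrary measurable spaces. Write $Z_i=(T_i,X_i)$ and $\tau(t,x)=\mathbb E[Y\mid T=t,X=x]$. Except in Section 4.3, we condition on the design $(Z_i)_{i=1}^n$.

The target is a product probability measure $Q=Q_T\otimes Q_X$, known once the design is given. One example is the product of the empirical marginals used in [22]. Under ignorability, the dose-response function of the target population is
$$\mu_\tau(t)=\int\tau(t,x)\,dQ_X(x).$$

**Assumption 1 (Outcome Model).** $\tau$ belongs to a known nonempty convex set $\mathcal M=-\mathcal M$ of everywhere defined, $Q$-square-integrable functions.

**Assumption 2 (Noise).** For a known $\sigma>0$, the errors $\xi_i=Y_i-\tau(Z_i)$ satisfy $\mathbb E\,e^{w\cdot\xi}\le e^{\sigma^2\|w\|_2^2/2}$ for all $w\in\mathbb R^n$.

Independent $\mathcal N(0,\sigma^2)$ errors satisfy Assumption 2. So do independent centered errors bounded by $\sigma$.

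**Additional Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q_T)$, and $\theta_\tau=(\tau(Z_i))_{i=1}^n$. The letter $C$ denotes a universal constant whose value may change between lines.

## 2 ENSEMBLE BALANCING FRAMEWORK

Let $\mathcal G\subset L^2(Q_T)$ be a linear space of finite dimension $k\ge1$, and let $g_\tau$ be the projection of $\mu_\tau$ on $\mathcal G$. The excess causal risk of $g\in\mathcal G$ is
$$\|g-\mu_\tau\|^2-\inf_{g'\in\mathcal G}\|g'-\mu_\tau\|^2=\|g-g_\tau\|^2 .$$

We call $u\in\mathcal G$ a *contrast*. The number $\langle u,g_\tau\rangle=\int u(t)\tau(t,x)\,dQ$ is a scalar causal effect, so it can be given balancing weights of its own.

**Definition 1 (Balancing Cost).** The imbalance and the cost of $w\in\mathbb R^n$ for the contrast $u$ are
$$b(u,w)=\sup_{\tau\in\mathcal M}\Big|\sum_i w_i\tau(Z_i)-\int u\tau\,dQ\Big|,\qquad \psi(u,w)=b(u,w)+\frac{\sigma^2}{2}\|w\|_2^2 .$$

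The cost is an IPM to the signed target $u\,dQ$, plus a ridge penalty. What remains is to decide which contrasts to use and how to reconcile their estimates.

**Definition 2 (Ensemble Discrepancy).** An ensemble is a finite list $\mathcal E=(\pi_l,u_l,w^l)_l$, where the $\pi_l>0$ sum to one, the $u_l$ span $\mathcal G$, and the costs $\psi_l=\psi(u_l,w^l)$ are finite. Its discrepancy is
$$\operatorname{disc}(\mathcal E)=\sup_{g\in\mathcal G}\ \frac{\|g\|^2}{\sum_l\pi_l\,e^{-\psi_l}\cosh\langle u_l,g\rangle}.$$
We write $D^*=\inf_{\mathcal E}\operatorname{disc}(\mathcal E)$, with $\inf\emptyset=\infty$.

The discrepancy is small when every large curve is detected by contrasts that are cheap to balance. The procedure has two steps.

- **Step 1:** Without using the outcomes, choose an ensemble whose discrepancy is close to $D^*$.
- **Step 2:** Return the minimizer $\hat g$ over $\mathcal G$ of
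$$\mathcal L(g)=\sum_l\pi_l\,e^{-\psi_l}\cosh\Big(\sum_i w_i^lY_i-\langle u_l,g\rangle\Big).\tag{1}$$

The function $\mathcal L$ is strictly convex and coercive, so $\hat g$ is well defined. Step 2 uses no covariates and fits no response function.

## 3 SPECIAL CASES

Several familiar methods are ensembles. Proofs for this section and the next are in the appendix.

### 3.1 Binary Treatments

Let $Q_T$ be uniform on $\{0,1\}$ and let $\mathcal G$ be spanned by $u(t)=4t-2$, so that $\langle u,g_\tau\rangle=\mu_\tau(1)-\mu_\tau(0)$. With this one contrast, Step 2 returns $\langle u,\hat g\rangle=\sum_iw_iY_i$. Minimizing the cost trades worst-case bias against variance, as minimax linear weights do [2, 17].

### 3.2 CBDM

A single weight vector corresponds to a multiplicative restriction on the ensemble.

**Proposition 1.** *Let $w\in\mathbb R^n$ satisfy $\sum_iw_ig(T_i)g'(T_i)=\langle g,g'\rangle$ for all $g,g'\in\mathcal G$. For any ensemble with $w_i^l=w_iu_l(T_i)$, the estimator $\hat g$ minimizes $\sum_iw_i(Y_i-g(T_i))^2$ over $\mathcal G$.*

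Here $b(u_l,w^l)$ is the IPM between the weighted sample and $Q$ over the products $u_l\tau$. Such products also drive the learning bound of [22].

### 3.3 Linear Estimators

If the contrasts form a basis, then $\langle u_l,\hat g\rangle=\sum_iw_i^lY_i$ for all $l$. This yields every estimator that is linear in the outcomes and has finite worst-case bias.

A basis is not always enough. Take no covariates, one observation at each of $k$ equally likely treatment levels, and for $\mathcal M$ the $\ell^1$ ball of radius $\sigma\sqrt k$. Linear estimators then lose a factor of order $\sqrt{k/\log k}$ [9, 10]. Since $\ell^1$ balls are the models behind approximate balancing [26], we must allow more contrasts than dimensions.

## 4 THEORY

### 4.1 Causal Learning Bound

The discrepancy bounds the error before any outcome is seen.

**Theorem 1.** *Under Assumptions 1 and 2, every ensemble satisfies*
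$$\mathbb E\|\hat g-g_\tau\|^2\le4\operatorname{disc}(\mathcal E).$$
*For $\alpha\in(0,1)$, the set $\{g\in\mathcal G:\mathcal L(g)\le1/\alpha\}$ contains $g_\tau$ with probability at least $1-\alpha$. Its squared diameter is at most $4\operatorname{disc}(\mathcal E)/\alpha$.*

### 4.2 Minimax Optimality

Our benchmark is
$$R^*=\inf_{\tilde g}\sup_{\tau\in\mathcal M}\mathbb E\|\tilde g-g_\tau\|^2,$$
where the errors are independent $\mathcal N(0,\sigma^2)$. The infimum is over all estimators, including those that model the outcome.

**Definition 3 (Entropic Modulus).** For $m\ge1$, let $S_m$ be the closure of
$$\{g_\tau:\ \tau\in\mathcal M,\ \|\theta_\tau\|_2^2\le2\sigma^2m\}.$$
Let $\varepsilon(m)$ be the infimum of the radii $r$ for which $S_m$ can be covered by at most $e^m$ closed balls of radius $r$. The entropic modulus is $\omega=\sup_{j\ge0}\varepsilon(2^j)$.

Thus $S_m$ collects the curves whose data are within Kullback-Leibler divergence $m$ of pure noise, and $\varepsilon(m)$ is the precision with which $m$ nats can describe them.

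**Theorem 2.** *Under Assumption 1, for every design, every target $Q$ and every $\sigma>0$,*
$$\frac{\omega^2}{256}\ \le\ R^*\ \le\ 4D^*\ \le\ \min\Big\{96\sum_{j\ge0}\varepsilon(2^j)^2,\ \ C\log\big(2\min(k,n)\big)\,\omega^2\Big\}.$$
*In particular, under Assumption 2, any ensemble with $\operatorname{disc}(\mathcal E)\le2D^*$ satisfies*
$$\sup_{\tau\in\mathcal M}\mathbb E\|\hat g-g_\tau\|^2\le C\log\big(2\min(k,n)\big)\,R^*.$$

Poor overlap enlarges both $R^*$ and $D^*$, but it does not affect the bound on their ratio. For $k=1$ we recover the optimality theorem of [8], up to a constant. The logarithm also disappears whenever the series is bounded by a constant times its largest term.

The factor is at most $C\log(2n)$ whatever $k$ is. This lets us treat the whole curve.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $\sup_{\mathcal M}\|\theta_\tau\|_2<\infty$. Define $R^*$ with $\mathcal G=L^2(Q_T)$, and suppose it is finite and positive. Then some ensemble on a finite-dimensional subspace, chosen without the outcomes, satisfies*
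$$\sup_{\tau\in\mathcal M}\mathbb E\|\hat g-\mu_\tau\|^2\le C\log(2n)\,R^*.$$

The comparison between $R^*$ and $\omega^2$ cannot be improved in order.

**Proposition 2.** *For every $k$ there is a problem with $n=k(k+1)/2$ and $0<\omega<\infty$ in which $R^*\ge\omega^2\log(k+1)/16$.*

**Remark 1.** The proofs use only that $\tau\mapsto(\theta_\tau,g_\tau)$ is linear. Theorem 2 therefore applies to estimating $A\beta$ from $B\beta$ plus white Gaussian noise, for any matrices $A,B$ and any symmetric convex set of parameters $\beta$.

**Remark 2.** Another norm on $\mathcal G$, such as the supremum norm, may be used in the loss, the discrepancy and the modulus. Then $\omega^2/256\le R^*\le4D^*\le C\log^2(2k)\,\omega^2$.

### 4.3 The Price of a Single Weight Vector

We now let the design be i.i.d., so that the lower bounds below do not rely on choosing $\tau$ after seeing it.

Let $k$ and $p$ be even, $T\in\{1,\dots,k\}$ and $X\in\{1,\dots,p\}$. Let $Q$ be uniform and let $\mathcal G$ contain all functions of $t$. The model is additive,
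$$\mathcal M=\{a(t)+f(x):\ |a|\le1,\ |f|\le1\},$$
and the errors are standard Gaussian. Let $\mathcal P$ be the set of laws of $(T,X)$ with uniform marginals and $dQ/dP\le2$. Write
$$\operatorname{Risk}(\tilde g)=\sup_{P\in\mathcal P,\ \tau\in\mathcal M}\mathbb E\|\tilde g-\mu_\tau\|^2 .$$

With one outcome-free weight vector, weighted least squares has the form
$$\tilde g(t)=c_t+\sum_{i:T_i=t}v_iY_i,\tag{2}$$
where $c$ and $v$ depend only on the design. Indeed, $v_i$ is $w_i$ divided by the total weight of its level, and $c_t$ supplies a default at levels of zero weight. The form (2) also covers unnormalized weighted averages and a ridge penalty.

**Theorem 3.** *In this setting, let $n\ge k$.*

*(a) If $n\ge32(k+p)\log n$, some ensemble estimator has $\operatorname{Risk}\le6k/n$.*

*(b) Every estimator of the form (2) has*
$$\operatorname{Risk}\ge\Big(5k+\frac{36\,n^2}{k^2p}\Big)^{-1}.$$

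*(c) If $24Wn\le kp$, weighted least squares with any outcome-free weights satisfying $0\le w_i\le W/n$ and $\sum_iw_i=1$ has $\operatorname{Risk}\ge1/(32W^2k)$.*

Take $p\sim n/(64\log n)$. With $W$ fixed and $k\sim2000\,W\log n$, part (c) gives a risk of order at least $1/\log n$, while part (a) gives $\log n/n$. With $k\sim n^{1/3}$, part (b) gives order at least $n^{-1/3}/\log n$, while part (a) gives $n^{-2/3}$.

The reason is that one weight vector must balance each treatment level against each stratum, which amounts to about $kp$ conditions. A vector devoted to one contrast has only about $k+p$ conditions to meet. Part (c) applies to clipped CBDM weights for every IPM and regularizer chosen without outcomes. It does not cover kernels tuned on outcomes, which [22] also considers.

## 5 IMPLEMENTATION DETAILS

**Computing the Weights.** For a given contrast, minimizing $\psi(u,\cdot)$ is a convex program. The imbalance is a maximum mean discrepancy when $\mathcal M$ is an RKHS ball, and a largest moment imbalance when $\mathcal M$ is an $\ell^1$ ball. Step 2 is a smooth convex problem in $k$ variables.

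**Choosing the Contrasts.** For a finite list of contrasts, the best $\pi$ solves a semi-infinite linear program (Lemma 3). We prove that a suitable finite list exists. We do not bound its length or the time needed to find it.

**Choosing the Target.** An unknown covariate law can be replaced by the empirical one. For fixed $Q_T$, i.i.d. covariates and $|\tau|\le B$, the expected squared distance between the two dose-response curves is at most $B^2/n$.

## 6 CONCLUSION

Under a known symmetric convex outcome model, with known target and noise level, separating design from analysis costs at most a logarithmic factor in Gaussian minimax risk, for any type of treatment. Requiring in addition that one weight vector serve the whole regression can cost a power of the sample size. Natural next questions are to find good ensembles efficiently, to adapt to an unknown model, and to decide whether another outcome-free construction is always optimal up to a constant.

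## References

[1] C. Ai, W. Huang, Z. Zhang. Data-driven uniform inference for general continuous treatment models via minimum-variance weighting. arXiv:2602.01595, 2026.

[2] T. Armstrong, M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 2021.

[3] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

[4] M. Bonvini, E. Kennedy. Fast convergence rates for dose-response estimation. arXiv:2207.11825.

[5] C. Cortes, M. Mohri, A. Muñoz Medina. Adaptation based on generalized discrepancy. *JMLR*, 2019.

[6] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[7] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[8] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

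[9] D. Donoho, I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 1994.

[10] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.

[11] R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

[12] C. Fong, C. Hazlett, K. Imai. Covariate balancing propensity score for a continuous treatment. *Ann. Appl. Stat.*, 2018.

[13] J. Huling, N. Greifer, G. Chen. Independence weights for causal inference with continuous treatments. *JASA*, 2024.

[14] I. Ibragimov, R. Khas'minskii. On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.*, 1985.

[15] A. Juditsky, A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 2018.

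[16] A. Juditsky, A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.*, 2020.

[17] N. Kallus. Generalized optimal matching methods for causal inference. *JMLR*, 2020.

[18] N. Kallus. Balanced policy evaluation and learning. *NeurIPS*, 2018.

[19] N. Kallus, M. Santacatterina. Kernel optimal orthogonality weighting. arXiv:1910.11972, 2019.

[20] S.-J. Kim, K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410, 2026.

[21] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

[22] G. Martinet. A balancing weight framework for estimating the causal effect of general treatments. arXiv:2002.11276, 2020.

[23] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 2023.

[24] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.

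[25] S. Sengupta, K. Imai. Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186, 2026.

[26] J. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 2015.

# Appendix

## A Proofs of Proposition 1 and Theorem 1

### Proof of Proposition 1

Let $\tilde g$ be the weighted least squares fit. Its normal equations and the hypothesis on $w$ give $\langle u,\tilde g\rangle=\sum_iw_iu(T_i)Y_i$ for every $u\in\mathcal G$. The argument of each hyperbolic cosine in (1) therefore vanishes at $\tilde g$, so $\hat g=\tilde g$. ∎

### Proof of Theorem 1

The variable $\sum_iw_i^lY_i-\langle u_l,g_\tau\rangle$ equals $w^l\cdot\xi$ plus a constant of absolute value at most $b(u_l,w^l)$. By Assumption 2, its hyperbolic cosine has mean at most $e^{\psi_l}$. Hence $\mathbb E\,\mathcal L(g_\tau)\le1$.

Since $\cosh$ is even and convex, $\cosh((a-a')/2)\le(\cosh a+\cosh a')/2$. Applying Definition 2 to $(g-g')/2$ then gives
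$$\|g-g'\|^2\le2\operatorname{disc}(\mathcal E)\,\big(\mathcal L(g)+\mathcal L(g')\big)\qquad\text{for all } g,g'\in\mathcal G.$$
The risk bound follows from $\mathcal L(\hat g)\le\mathcal L(g_\tau)$. The same display bounds the diameter, and Markov's inequality gives the coverage. ∎

## B Proof of Theorem 2

The lower bound is Fano's inequality. For the upper bound, duality turns $D^*$ into the second moment of a measure on $\mathcal G$. We then bound this moment by repeatedly merging the atoms of the measure.

Let $\rho=\sup_{g\in S_1}\|g\|$. Since $\mathcal M$ is convex and contains $0$,
$$S_{am}\subset\sqrt a\,S_m\quad(a\ge1),\qquad\sup_{g\in S_m}\|g\|\le\rho\sqrt m,\qquad\rho\le2\varepsilon(1)\le2\omega.\tag{3}$$
For the last claim, note that $S_1$ contains the segment $[-g,g]$ whenever it contains $g$, and that $\varepsilon(1)$ allows only two balls.

We also use the volume bound: in a normed space of dimension $d$, a subset of a ball of radius $R$ whose points are more than $r$ apart has at most $(1+2R/r)^d$ elements.

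**Lemma 1.** *$R^*\ge\omega^2/256$. This also holds when $\mathcal G=L^2(Q_T)$.*

*Proof.* Let $m\ge1$ and $0<r<\varepsilon(m)$. Put $N=\lfloor e^m\rfloor+1\ge3$. There are $\tau_1,\dots,\tau_N\in\mathcal M$ with $\|\theta_{\tau_j}\|_2^2\le2\sigma^2m$ and with the $g_{\tau_j}$ more than $r$ apart. Otherwise a maximal separated set would give a cover of $S_m$ by at most $e^m$ balls of radius $r$.

Under $\tau_j/4$, the law of the outcomes has Kullback-Leibler divergence at most $m/16$ from the law under $\tau=0$. By Fano's inequality, any guess of a uniformly drawn $j$ is wrong with probability at least
$$1-\frac{m/16+\log2}{\log N}\ge1-\frac1{16}-\frac{\log2}{\log3}>0.3 .$$
An estimator with error below $r/8$ identifies $j$. Thus $R^*\ge0.3\,r^2/64\ge r^2/256$. ∎

If $\omega=\infty$, Lemma 1 and Theorem 1 show that all terms in Theorem 2 are infinite. From now on $\omega<\infty$. Let $\Psi(u)=\inf_w\psi(u,w)$. The next lemma is the classical duality for a scalar functional [8], in penalized form.

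**Lemma 2.** *The infimum defining $\Psi$ is attained, $\Psi$ is finite and continuous, and*
$$\Psi(u)=\sup_{\tau\in\mathcal M}\Big\{\langle u,g_\tau\rangle-\frac{\|\theta_\tau\|_2^2}{2\sigma^2}\Big\}.$$

*Proof.* Call the supremum $s$. It is finite, because (3) gives $\|g_\tau\|\le\rho\max\{1,\|\theta_\tau\|_2/(\sqrt2\sigma)\}$. For all $w$ and $\tau$,
$$\langle u,g_\tau\rangle\le b(u,w)+w\cdot\theta_\tau\le\psi(u,w)+\frac{\|\theta_\tau\|_2^2}{2\sigma^2},$$
so $s\le\Psi(u)$.

Conversely, the convex set $\{(\theta_\tau,\langle u,g_\tau\rangle):\tau\in\mathcal M\}$ is disjoint from the open convex set $\{(\theta,a):a>s+\|\theta\|_2^2/(2\sigma^2)\}$. A separating hyperplane cannot be vertical, since the second set projects onto $\mathbb R^n$. So there are $w$ and $c$ with
$$\langle u,g_\tau\rangle\le w\cdot\theta_\tau+c\quad(\tau\in\mathcal M),\qquad w\cdot\theta+c\le s+\frac{\|\theta\|_2^2}{2\sigma^2}\quad(\theta\in\mathbb R^n).$$
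The first inequality and the symmetry of $\mathcal M$ give $b(u,w)\le c$. The second, at $\theta=\sigma^2w$, then gives $\psi(u,w)\le s$. Finally, $\Psi$ is a finite convex function on a finite-dimensional space, so it is continuous. ∎

Call a nonnegative measure $\nu$ on $\mathcal G$ *admissible* if
$$\int e^{\langle u,g\rangle}\,d\nu(g)\le e^{\Psi(u)}\qquad\text{for all }u\in\mathcal G .$$
Its mass is at most one, since $\Psi(0)=0$. When $\nu(B)>0$, we write $g_B=\nu(B)^{-1}\int_Bg\,d\nu$ for the barycenter of $B$.

**Lemma 3.** *$D^*\le\sup_\nu\int\|g\|^2d\nu$, where $\nu$ ranges over finitely supported admissible measures.*

*Proof.* Let $h_u(g)=e^{-\Psi(u)}\cosh\langle u,g\rangle$. Let $U\subset\mathcal G$ be a finite set containing $0$ and an orthonormal basis. Define
$$D_U=\sup\Big\{\int\|g\|^2d\nu:\ \nu\ge0\text{ finitely supported},\ \int h_u\,d\nu\le1\text{ for all }u\in U\Big\}.$$
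The constraints at the basis vectors give $D_U<\infty$. Small multiples of a point mass give $D_U>0$.

This linear program has finitely many constraints, and $\nu=0$ satisfies all of them strictly. By Lagrange duality there are $y_u\ge0$ such that
$$D_U=\sum_uy_u+\sup_{\nu\ge0}\int\Big(\|g\|^2-\sum_uy_uh_u(g)\Big)d\nu .$$
The supremum is taken over a cone and is finite, so it is zero. Hence $\sum_uy_u=D_U$, and $\|g\|^2\le\sum_uy_uh_u(g)$ for all $g$. In particular, the contrasts with $y_u>0$ span $\mathcal G$. Give them the probabilities $y_u/D_U$ and the optimal weights from Lemma 2. This ensemble has discrepancy at most $D_U$, so $D^*\le D_U$.

Now take increasing sets $U_l$ with dense union, and feasible measures $\nu_l$ with second moments at least $D^*-1/l$. Their masses and fourth moments are uniformly bounded, by the constraints at $0$ and at the basis vectors. A subsequence therefore converges weakly, along with its second moments, to a measure $\nu$ with $\int\|g\|^2d\nu\ge D^*$.

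Each $h_u$ is continuous and nonnegative, so $\int h_u\,d\nu\le1$ for $u\in\bigcup_lU_l$. Fatou's lemma and the continuity of $\Psi$ extend this to every $u$. The symmetrization of $\nu$ is thus admissible, and it has the same second moment. Call it $\nu$ again.

Finally, for a finite partition of $\mathcal G$, replace $\nu$ by $\sum_B\nu(B)\delta_{g_B}$. This measure is admissible by Jensen's inequality. Its second moment is arbitrarily close to that of $\nu$ if the partition consists of small cubes filling a large box, together with the complement of the box. ∎

Fix a finitely supported admissible $\nu\ne0$. For $m\ge1$, define
$$V(m)=\max_{\mathcal A}\sum_{B\in\mathcal A}\nu(B)\|g_B\|^2,$$
where $\mathcal A$ ranges over partitions of the support into at most $e^m$ cells. The function $V$ is nondecreasing, and it equals $\int\|g\|^2d\nu$ for large $m$.

The following lemma is the central step. Averaging over a cell moves its barycenter into one of the sets $S_m$, and a cover of that set tells us which cells to merge next.

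**Lemma 4.**

*(i) If $\nu(B)=q>0$, then $g_B\in S_{\max\{1,\log(1/q)\}}$.*

*(ii) $V(1)\le2\rho^2$.*

*(iii) Let $m,m'\ge1$. If $S_{2m}$ is covered by at most $e^{m'}$ balls of radius $r$, then*
$$V(m)\le V(m')+2r^2+4\rho^2me^{-m}.$$

*Proof.* (i) Jensen's inequality gives $q\,e^{\langle u,g_B\rangle}\le e^{\Psi(u)}$ for all $u$. In terms of the Legendre transform, $\Psi^*(g_B)\le\log(1/q)$. Let
$$I(g)=\inf\Big\{\frac{\|\theta_\tau\|_2^2}{2\sigma^2}:\ \tau\in\mathcal M,\ g_\tau=g\Big\}.$$
This function is convex and nonnegative, with $I(0)=0$, and Lemma 2 says that $\Psi=I^*$. Thus $\Psi^*$ is the lower semicontinuous envelope of $I$ [6, Theorem 12.2].

Put $m=\max\{1,\log(1/q)\}$. For each $a>1$, the point $g_B$ is a limit of points with $I<am$. So $g_B\in S_{am}\subset\sqrt aS_m$. Let $a\downarrow1$ and use that $S_m$ is closed.

(ii) There are at most two cells. By (i) and (3), a cell of mass $q$ contributes at most $\rho^2(q+q\log(1/q))$. The total is at most $\rho^2(1+2/e)$.

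(iii) Take a partition $\mathcal A$ attaining $V(m)$. Assign each cell $B$ to a center $c(B)$ of the cover nearest to $g_B$, and merge the cells that share a center. This gives a partition $\mathcal A'$ with at most $e^{m'}$ cells. Let $B'$ be the merged cell containing $B$. By the variance decomposition, and because a barycenter minimizes mean squared distance,
$$V(m)-V(m')\le\sum_{B\in\mathcal A}\nu(B)\|g_B-g_{B'}\|^2\le\sum_{B\in\mathcal A}\nu(B)\|g_B-c(B)\|^2 .$$

If $\nu(B)\ge e^{-2m}$, then $g_B\in S_{2m}$ by (i), so $\|g_B-c(B)\|\le r$. If $\nu(B)=q<e^{-2m}$, we use $0\in S_{2m}$, together with (i) and (3), to get
$$\|g_B-c(B)\|^2\le(r+\|g_B\|)^2\le2r^2+2\rho^2\log(1/q).$$
There are at most $e^m$ such cells. Each has $q\log(1/q)\le2me^{-2m}$, since $q\log(1/q)$ increases on $(0,1/e)$. Summing over all cells proves the claim. ∎

The last lemma is needed only to replace $k$ by $n$. It also holds when $\mathcal G=L^2(Q_T)$.

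**Lemma 5.** *Let $\mathcal M'\subset\mathcal M$ be nonempty, convex and symmetric, and suppose $\Theta=\{\theta_\tau:\tau\in\mathcal M'\}$ is bounded. Then some subspace $\mathcal G'\subset\mathcal G$ of dimension at most $7^n$ satisfies $\operatorname{dist}(g_\tau,\mathcal G')\le5\rho$ for all $\tau\in\mathcal M'$.*

*Proof.* The gauge of $\Theta$ is a norm on its span. Choose a maximal subset $\theta_{\tau_1},\dots,\theta_{\tau_N}$ of $\Theta$, with $\tau_j\in\mathcal M'$, whose points are more than $1/3$ apart in this norm. Then $N\le7^n$. Let $\mathcal G'$ be the span of the $g_{\tau_j}$, and let $\delta=\sup_{\mathcal M'}\operatorname{dist}(g_\tau,\mathcal G')$. By (3), $\delta$ is finite.

For $\tau\in\mathcal M'$, maximality gives $j$ and $\tau'\in\mathcal M'$ with $\theta_\tau=\theta_{\tau_j}+\theta_{\tau'}/2$. The function $\frac25(\tau-\tau_j-\tau'/2)$ belongs to $\mathcal M$ and vanishes on the design. Hence
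$$\|g_\tau-g_{\tau_j}-g_{\tau'}/2\|\le5\rho/2 .$$
It follows that $\delta\le\delta/2+5\rho/2$. ∎

### Proof of Theorem 2

Lemma 1 and Theorem 1 give $\omega^2/256\le R^*\le4D^*$. By Lemma 3, it remains to bound the second moment of a finitely supported admissible $\nu$.

*The series.* By (3), $S_{2^{j+2}}\subset2S_{2^j}$. Apply Lemma 4(iii) with $m=2^{j+1}$, $m'=2^j$ and $r\downarrow2\varepsilon(2^j)$:
$$V(2^{j+1})\le V(2^j)+8\varepsilon(2^j)^2+4\rho^2\,2^{j+1}e^{-2^{j+1}}.\tag{4}$$
Since $\sum_{j\ge1}2^je^{-2^j}<1/2$, Lemma 4(ii) yields
$$V(2^J)\le4\rho^2+8\sum_{j<J}\varepsilon(2^j)^2 .\tag{5}$$
Let $J\to\infty$ and use $\rho\le2\varepsilon(1)$. This gives $D^*\le24\sum_j\varepsilon(2^j)^2$.

*The bound in $k$.* For $m\ge k^2$, the volume bound and (3) give
$$\varepsilon(m)\le\frac{2\rho\sqrt m}{e^{m/k}-1}\le\frac{2\rho\sqrt m}{e^{\sqrt m}-1},\qquad\text{so}\qquad\sum_{j:\,2^j\ge k^2}\varepsilon(2^j)^2\le C\rho^2.\tag{6}$$
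There are at most $1+2\log_2k$ other terms, each at most $\omega^2$. Thus $D^*\le C\log(2k)\,\omega^2$.

*The bound in $n$.* By Lemma 4(i), all atoms of $\nu$ lie in some $S_m$. Apply Lemma 5 to $\mathcal M'=\{\tau\in\mathcal M:\|\theta_\tau\|_2^2\le2\sigma^2m\}$, and let $\nu'$ be the image of $\nu$ under projection on $\mathcal G'$. Then
$$\int\|g\|^2d\nu\le25\rho^2+\int\|g\|^2d\nu'.$$
If $\mathcal G'=\{0\}$ we are done. Otherwise $\nu'$ is admissible for the hypothesis space $\mathcal G'$, because the cost of a contrast does not depend on that space. Projection increases neither $\rho$ nor $\varepsilon(\cdot)$. We may therefore assume $k\le7^n$.

Let $m_0$ be the smallest power of two with $m_0\ge k^2$, so that $m_0\le2\cdot49^n$. By (4) and (6),
$$\int\|g\|^2d\nu\le V(m_0)+C\rho^2 .$$

Among the vectors $\theta_\tau$ with $\tau\in\mathcal M$ and $\|\theta_\tau\|_2\le2\sigma\sqrt{m_0}$, choose a maximal set whose points are more than $\sigma$ apart. It has at most $(1+4\sqrt{m_0})^n\le e^{4n^2}$ elements. If $\|\theta_\tau-\theta_{\tau'}\|_2\le\sigma$, then $(g_\tau-g_{\tau'})/2\in S_1$. So $S_{2m_0}$ is covered by at most $e^{4n^2}$ balls of radius $2\rho$. Lemma 4(iii), followed by (5) with $J=\lceil\log_2(4n^2)\rceil$, gives
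$$V(m_0)\le V(4n^2)+C\rho^2\le C\log(2n)\,\omega^2 .$$

This proves the displayed chain in the theorem. Its last assertion follows from Theorem 1. ∎

## C Proofs of the Remaining Results from Section 4.2

### Proof of Corollary 1

Define $\rho$ and $\omega$ with $\mathcal G=L^2(Q_T)$. Lemma 1 gives $\omega^2\le256R^*<\infty$. Lemma 5 with $\mathcal M'=\mathcal M$ gives a finite-dimensional $\mathcal G'$ within distance $5\rho$ of every $\mu_\tau$. Enlarge it if necessary so that it is nonzero. Its entropic modulus is at most $\omega$.

By Theorems 1 and 2, some ensemble estimates the projection of $\mu_\tau$ on $\mathcal G'$ with risk at most $C\log(2n)R^*$. The approximation error adds at most $25\rho^2\le CR^*$. ∎

### Proof of Remark 2

Theorem 1, Lemmas 1–3, Lemma 4(i)–(ii) and the volume bound do not require the error to be measured in a Hilbert norm. In Lemma 4(iii), replace the variance decomposition by the triangle and Jensen inequalities. This gives
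$$V(m)^{1/2}\le V(m')^{1/2}+2\big(2r^2+4\rho^2me^{-m}\big)^{1/2}.$$
Summing over dyadic $m$ yields $(D^*)^{1/2}\le C\sum_j\varepsilon(2^j)$. By the bound on $\varepsilon(m)$ in (6), this is at most $C\log(2k)\,\omega$. ∎

### Proof of Proposition 2

Take no covariates, $Q_T$ uniform on $\{1,\dots,k\}$, and exactly $t$ observations at level $t$. Let $\mathcal M$ and $\mathcal G$ contain all functions. The vector of sample means is minimax in this normal location problem, so
$$R^*=\frac{\sigma^2}k\sum_{t=1}^k\frac1t\ge\frac{\sigma^2}k\log(k+1).$$

The set $S_m$ is an ellipsoid with semi-axes $a\sqrt{m/t}$, where $a^2=2\sigma^2/k$. Let $d=\min(k,\lfloor m/4\rfloor)$. The coordinates after the first $d$ have joint norm at most $2a$ on $S_m$. The ellipsoid $E$ formed by the first $d$ coordinates contains the ball of radius $2a$. Comparing the volume of $\frac32E$ with that of a ball of radius $a$, we can cover $E$ with balls of radius $2a$ numbering at most
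$$\prod_{t\le d}\frac32\sqrt{\frac mt}=3^d\Big(\frac{(m/4)^d}{d!}\Big)^{1/2}\le3^{m/4}e^{m/8}\le e^m .$$
Thus $\omega^2\le8a^2=16\sigma^2/k$. ∎

## D Proof of Theorem 3

### Proof of Part (a)

The additive functions form a space of dimension $k+p-1$. Decomposing them under $Q$ into a constant and two centered components shows that
$$\max_z\tau(z)^2\le(k+p)\int\tau^2dQ\le2(k+p)\int\tau^2dP .$$

We use the matrix Chernoff inequality [7]. If $n$ i.i.d. positive semidefinite $d\times d$ matrices have mean $I$ and norm at most $R$, then their average has an eigenvalue below $1/2$ with probability at most $d\,e^{-n/(8R)}$. Apply it in an $L^2(P)$-orthonormal basis of the additive functions, with $R=2(k+p)$. With probability at least $1-1/n$,
$$\|\theta_\tau\|_2^2\ge\frac n2\int\tau^2dP\ge\frac n4\int\tau^2dQ\qquad\text{for all additive }\tau .$$

The inequality between the outer terms can be checked from the design. Suppose it holds, and let $u_1,\dots,u_k$ be an orthonormal basis of $\mathcal G$. Each map $\theta_\tau\mapsto\langle u_l,\mu_\tau\rangle$ is then a well-defined linear functional of norm at most $2/\sqrt n$. It is represented by weights with $b(u_l,w^l)=0$ and $\|w^l\|_2^2\le4/n$. By Section 3.3, this ensemble has conditional risk at most $4k/n$.

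If the inequality fails, use zero weights, so that $\hat g=0$ and the loss is at most $4$. The total risk is at most $4k/n+4/n\le6k/n$. ∎

### Proof of Part (b)

*The prior.* Pair consecutive treatment levels and consecutive strata. This divides the table of values $(t,x)$ into $kp/4$ blocks of size $2\times2$. Give each block an independent uniform sign, and let $s(t,x)$ be that sign times $(-1)^{t+x}$. Set
$$P(t,x)=\frac{1+s(t,x)/2}{kp}.$$
Then $P\in\mathcal P$, and every block has probability $4/(kp)$.

Independently, draw uniform signs $\alpha,\beta$ and a uniform level $t_0$, and set $\tau(t,x)=\alpha+\beta s(t_0,x)$. Then $\tau\in\mathcal M$ and $\mu_\tau\equiv\alpha$. The worst-case risk is at least the average risk under this prior.

*The posterior.* Let $m_i=\mathbb E[s(Z_i)\mid Z_1,\dots,Z_n]\in[-1,1]$. If unit $i$ is alone in its block, Bayes' rule gives $m_i=1/2$. Let $N_t$ count the units at level $t$ that are not alone, and let $N=\sum_tN_t$. A union bound gives $\mathbb EN\le4n^2/(kp)$.

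*The error at one level.* Write
$$A_t=\sum_{i:T_i=t}v_i,\qquad B_t=\sum_{i:T_i=t}v_im_i .$$
The error at level $t$ is
$$c_t+\alpha(A_t-1)+\beta\sum_{i:T_i=t}v_i\,s(t_0,X_i)+\sum_{i:T_i=t}v_i\xi_i .$$
Given the design, these four terms are orthogonal. In the third, keep only the event $t_0=t$, which has probability $1/k$, and apply Jensen's inequality. The conditional mean squared error is therefore at least
$$E_t=(A_t-1)^2+\frac{B_t^2}k+\sum_{i:T_i=t}v_i^2 .\tag{7}$$

Now
$$1=(1-A_t)+2B_t+\sum_{i:T_i=t}v_i(1-2m_i).$$
At most $N_t$ of the factors $1-2m_i$ are nonzero, and each is at most $3$ in absolute value. The Cauchy-Schwarz inequality gives $1\le(1+4k+9N_t)E_t$. Averaging over $t$ and the design, Jensen's inequality yields
$$\operatorname{Risk}\ge\frac1{5k+9\,\mathbb EN/k}\ge\Big(5k+\frac{36n^2}{k^2p}\Big)^{-1}.\qquad∎$$

### Proof of Part (c)

Keep the same prior. Let $M_t=\sum_{i:T_i=t}w_i$, so that $v_i=w_i/M_{T_i}$, with $v_i=0$ at levels of zero weight. Since $m_i=1/2$ for all but $N$ units and $m_i\ge-1$ always,
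$$\mathbb E\sum_tM_tB_t=\mathbb E\sum_iw_im_i\ge\frac12-\frac{3W}{2n}\,\mathbb EN\ge\frac12-\frac{6Wn}{kp}\ge\frac14 .$$

The number of units at each level is binomial with parameters $n$ and $1/k$. As $n\ge k$,
$$\mathbb E\sum_tM_t^2\le\frac{W^2}{n^2}\Big(n+\frac{n^2}k\Big)\le\frac{2W^2}k .$$
By the Cauchy-Schwarz inequality, $\mathbb E\sum_tB_t^2\ge k/(32W^2)$. The middle term of (7) now gives
$$\operatorname{Risk}\ge\frac1{k^2}\,\mathbb E\sum_tB_t^2\ge\frac1{32W^2k}.\qquad∎$$
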